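# ON THE ITERATIVELY REGULARIZED GAUSS–NEWTON METHOD FOR SOUNDING A LAYERED MEDIUM WITH BAND-LIMITED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a positive coefficient $a\in H^s(0,1)$, for an integer $s\ge3$, in $-u''=\lambda au$, $u'(0)=0$. The data are noisy values of $u'(1)/u(1)$ on a compact set of nonzero, nonresonant frequencies $\lambda$. This includes one-dimensional magnetotelluric sounding over an insulating base. When infinitely many frequencies are used, both range invariance and the tangential cone condition fail. We prove that the iteratively regularized Gauss–Newton method with Jin's stopping rule nevertheless satisfies

$$\|a^\delta_{k_\delta}-a^\dagger\|_{H^s}\le C\inf_{k\ge0}\Big\{\|a_k-a^\dagger\|_{H^s}+\frac{\delta}{\sqrt{\alpha_k}}\Big\},$$

where $a_k$ are the iterates for exact data. The initial guess must be close to $a^\dagger$ in $H^s$, and $\alpha_k$ must decrease slowly, for instance $\alpha_k=\alpha_0(1+k/25)^{-2}$ with $\alpha_0$ large. No source condition is needed, and the constants do not depend on the number or the weights of the frequencies. For data on a frequency band we deduce convergence in $H^s$ and an $L^2$ error of order $(\log\log\delta^{-1}/\log\delta^{-1})^s$. No method has a better order uniformly on a ball of $H^s$.

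## 1. Introduction

Consider a nonlinear ill-posed equation between real Hilbert spaces $X$ and $Y$,

$$F(x)=y,\tag{1}$$

with solution $x^\dagger$ and data $y^\delta$ satisfying

$$\|y^\delta-y\|\le\delta .\tag{2}$$

Starting from $x_0^\delta=x_0$ and writing $A_k=F'(x_k^\delta)$, the iteratively regularized Gauss–Newton method of Bakushinskii [1] computes

$$x_{k+1}^\delta=x_k^\delta-(\alpha_kI+A_k^*A_k)^{-1}\big(A_k^*(F(x_k^\delta)-y^\delta)+\alpha_k(x_k^\delta-x_0)\big).\tag{3}$$

Jin [12] found an a posteriori stopping index $k_\delta$ for which

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{k\ge0}\big\{\|x_k-x^\dagger\|+\delta/\sqrt{\alpha_k}\big\},\tag{4}$$

where $x_k$ denotes the iterate for exact data. His proof requires the range invariance condition

$$(F'(x)-F'(\tilde x))v=F'(\tilde x)h,\qquad\|h\|\le K_0\|x-\tilde x\|\,\|v\|.\tag{5}$$

The usual alternatives are the tangential cone condition [10] and the factorization of $F'$ used in [3], on variants of which the logarithmic rates of [11] also rest. Both imply, near $x^\dagger$,

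$$\|F(x)-F(x^\dagger)\|\le C\|F'(x^\dagger)(x-x^\dagger)\|.\tag{6}$$

If $F'$ is only Lipschitz continuous, (4) is known when $x_0-x^\dagger=F'(x^\dagger)^*v$ with $v$ small [13]; see also [14]. For a compact derivative this covers a meagre set of initial errors. Verifying (5) or (6) for coefficient problems with boundary data is a long-standing difficulty. Kaltenbacher [15, 16] obtains range invariance for several such problems by enlarging the parameter space and adding a penalty, which changes the method.

The examples in [12] illustrate the difficulty. One is an ordinary differential equation with interior data, which is only mildly ill-posed. The other uses a single boundary measurement, which does not determine the coefficient. The classical way to make boundary data sufficient is to vary the frequency. This leads to

$$-u''=\lambda a(z)u\quad(0<z<1),\qquad u(0)=1,\quad u'(0)=0,\qquad F(a)(\lambda):=\frac{u'(1)}{u(1)} .\tag{7}$$

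For imaginary $\lambda$ this is electromagnetic sounding [18] of a layer of conductivity $a$ on an insulating base. For real $\lambda$ it is the inverse problem for a string. The widely used "Occam's inversion" [6] is a version of (3) for such problems, with $\alpha_k$ chosen by a line search. Stability for the related one-dimensional medium problem is studied in [2]. Recursive linearization is analysed in [19], with error bounds that tend to zero as the highest frequency grows. Here the frequencies stay in a fixed compact set.

We show that both (5) and (6) are false for (7) when infinitely many frequencies are used, and that (4) is still true for slowly decreasing $\alpha_k$ and a close initial guess in $H^s$, $s\ge3$. For a frequency band we obtain the best possible $L^2$ rate. To our knowledge, convergence of (3) for this problem without a source condition was not known.

The proof bounds the curvature of the graph of $F/\varepsilon$ uniformly in $\varepsilon>0$. The use of curvature in least squares problems goes back to Chavent and Kunisch (see [5]), and Lemma 5.1 is in the spirit of Federer's sets of positive reach [9]. Representing squared solutions by Volterra operators is classical in inverse spectral theory [4, 17]. The new step is a pair of Jackson and Bernstein type estimates. Suppose that $N$ modes can be resolved at accuracy $\varepsilon$. Then an invisible perturbation has size about $N^{-s}$, while a data functional is amplified by only about $N^{s+2}$. The second derivative contains two perturbations and one functional, so the gain exceeds the loss.

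Section 2 states the results, and Section 3 shows that the classical conditions fail. Sections 4 and 5 contain the analytic and geometric estimates. The main results are proved in Section 6.

## 2. The stopping rule and main results

Let $s\ge3$ be an integer and $X=H^s(0,1)$. Fix a positive $\bar a\in X$ and a compact set $\Sigma\subset\mathbb C\setminus\{0\}$ on which $u(1)\neq0$ for $a=\bar a$. The latter holds automatically if $\Sigma\cap[0,\infty)=\emptyset$. Choose $R>0$ so that $a$ and $|u(1)|$ are bounded away from zero for $a\in B_R(\bar a)$ and $\lambda\in\Sigma$.

The experiment is described by a Borel probability measure $\mu$ on $\Sigma$, for example finitely many weighted frequencies or a continuous band. We take $Y=L^2(\mu;\mathbb C)$ with inner product $\operatorname{Re}\int f\bar g\,d\mu$. On $B_R(\bar a)$ we have $\|F'\|\le L_1$ and $\|F''\|\le L_2$, with constants independent of $\mu$. We assume

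$$\alpha_0\ge100L_1^2,\qquad 0\le\frac1{\sqrt{\alpha_{k+1}}}-\frac1{\sqrt{\alpha_k}}\le\frac1{25\sqrt{\alpha_0}},\qquad\alpha_k\to0 .\tag{8}$$

The stopping rule is that of [12].

**Rule 2.1.** Given $c\ge25/4$, stop at the smallest index $k=k_\delta$ with

$$\mathcal D_k:=\sqrt{\alpha_k}\,\big\|(\alpha_kI+A_kA_k^*)^{-1/2}(F(x_k^\delta)-y^\delta)\big\|\le\sqrt c\,\delta .$$

For (7) we write $a$ in place of $x$.

**Theorem 2.1.** *Let $F$ be given by (7) and let (8) hold. There are $\eta_0,C>0$, depending only on $s,\bar a,\Sigma,R,\alpha_0$ and $c$, with the following property. For every $\mu$, all $a_0,a^\dagger\in B_{\eta_0}(\bar a)$, every $\delta>0$ and all data with $\|y^\delta-F(a^\dagger)\|\le\delta$, the iteration (3) is well defined up to a finite index $k_\delta$, and*

$$\|a_{k_\delta}^\delta-a^\dagger\|_{H^s}\le C\inf_{k\ge0}\big\{\|a_k-a^\dagger\|_{H^s}+\delta/\sqrt{\alpha_k}\big\}.\tag{9}$$

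*The iterates for exact data exist for all $k$ and satisfy*

$$\tfrac12\beta_k\le\|a_k-a^\dagger\|_{H^s}\le\tfrac32\beta_k,\qquad\beta_k:=\|\alpha_k(\alpha_kI+F'(a^\dagger)^*F'(a^\dagger))^{-1}(a_0-a^\dagger)\|_{H^s}.\tag{10}$$

**Corollary 2.1.** *In the setting of Theorem 2.1, if $\mu$ has infinite support, then $a_{k_\delta}^\delta\to a^\dagger$ in $H^s$ as $\delta\to0$. For finite support the same holds if $a_0-a^\dagger\perp\mathcal N(F'(a^\dagger))$.*

**Corollary 2.2.** *In the setting of Theorem 2.1, with $\eta_0$ small enough, let $\mu$ dominate a positive multiple of arc length on a line segment. Then for small $\delta$*

$$\|a_{k_\delta}^\delta-a^\dagger\|_{L^2}\le C_\mu\Big(\frac{\log\log\delta^{-1}}{\log\delta^{-1}}\Big)^s .\tag{11}$$

*For any reconstruction method, the worst $L^2$ error over $a^\dagger\in B_{\eta_0}(\bar a)$ and all admissible data is at least a constant multiple of the right side.*

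Theorem 2.1 is the combination of two results. For $\varepsilon>0$, $h\in X$, $w\in Y$ and a base point $x$, put

$$\|h\|_\varepsilon^2=\|h\|^2+\varepsilon^{-2}\|F'(x)h\|^2,\qquad\|w\|_{*,\varepsilon}^2=\|w\|^2+\varepsilon^{-2}\|F'(x)^*w\|^2 .$$

**Assumption 2.1.** $F$ is of class $C^2$ on a ball $B_R(\bar x)$, with $\|F'\|\le L_1$ and $\|F''\|\le L_2$. There is $K>0$ such that for all $x$ in this ball, all $\varepsilon>0$ and all $h_1,h_2,w$,

$$|(F''(x)[h_1,h_2],w)|\le K\varepsilon\,\|h_1\|_\varepsilon\|h_2\|_\varepsilon\|w\|_{*,\varepsilon}.\tag{12}$$

For $C^2$ operators, (12) follows from (5), and also from [14, Assumption 6].

**Theorem 2.2.** *The operator (7) satisfies Assumption 2.1 on $B_R(\bar a)$, with $K$ independent of $\mu$.*

**Theorem 2.3.** *Let $F$ be any operator between real Hilbert spaces that satisfies Assumption 2.1, and let (8) hold. Then the conclusions of Theorem 2.1 hold in the norm of $X$, with $\eta_0$ and $C$ depending only on $R,K,L_2,\alpha_0$ and $c$.*

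Condition (8) excludes geometric sequences, and we do not know whether Theorem 2.1 holds for them. For $\alpha_k=\alpha_0(1+k/25)^{-2}$ the proof gives $k_\delta=O(1/\delta)$. The cases $s=1,2$ and the line search of [6] are not covered either.

## 3. Comparison with the classical conditions

The solution of (7) is analytic in $(a,\lambda)\in C[0,1]\times\mathbb C$. On $B_R(\bar a)$ the first three derivatives of $F$ are bounded as multilinear maps from $C[0,1]$ to $C(\Sigma)$. Let $G(\cdot,\zeta)$ solve the differential equation with Cauchy data $(0,1)$ at $\zeta$. The derivative of $u$ in the direction $h$ is

$$u_h(z)=-\lambda\int_0^zG(z,\zeta)h(\zeta)u(\zeta)\,d\zeta .\tag{13}$$

Put $M=-\lambda/u(1)^2$, so that $|M|$ is bounded above and below on $\Sigma$. Since $(u_h'u-u'u_h)'=-\lambda hu^2$,

$$F'(a)h=M\int_0^1hu^2dz,\qquad F''(a)[h_1,h_2]=-2\frac{u_{h_2}(1)}{u(1)}F'(a)h_1+2M\int_0^1h_1uu_{h_2}\,dz .\tag{14}$$

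**Proposition 3.1.** *If $\mu$ has infinite support and $a^\dagger\in B_R(\bar a)$, then neither (5) nor (6) holds in any neighbourhood of $a^\dagger$.*

*Proof.* Write $a=a^\dagger$. If (5) held, a weak limit of difference quotients would give $F''(a)[a,a]=F'(a)h$ for some $h\in X$. Both sides are meromorphic in $\lambda$, so they would agree everywhere. Since $F(\theta a)(\lambda)=F(a)(\theta\lambda)$, the left side is $\lambda^2\partial_\lambda^2F(a)$. The first zero of $u(1)$ is positive and simple, so the left side has a triple pole there. By (14) the right side has at most a double pole, a contradiction.

For (6), take $h=\theta n^{-s}\chi(z)\cos nz$ with $0\ne\chi\in C_0^\infty(0,1)$ and small fixed $\theta>0$. Then $\|h\|_{H^s}\le C\theta$. Since $\chi u^2\in H_0^{s+2}$, the Riemann–Lebesgue lemma gives $F'(a)h=o(n^{-2s-2})$. Integration by parts in (13) gives $u_h=\lambda n^{-2}hu+O(n^{-s-3})$. The cubic Taylor remainder is $O(n^{-3s})=o(n^{-2s-2})$. Hence, uniformly on $\Sigma$,

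$$F(a+h)-F(a)=\tfrac12\theta^2n^{-2s-2}\Big(\lambda M\int_0^1\chi^2u^2dz+o(1)\Big).$$

The integral is entire in $\lambda$ and positive at $\lambda=0$, so it is a nonzero element of $Y$. Letting $n\to\infty$ contradicts (6). $\square$

## 4. Some results associated with the forward operator

Fix $a\in B_R(\bar a)$ and $\varepsilon>0$, and put $A=F'(a)$. In this section $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $s,\bar a,\Sigma,R$.

Let $t=t(z)=\int_0^z\sqrt a$, $T=t(1)$ and $\lambda=\kappa^2$. We regard functions of $z$ also as functions of $t$. The Liouville transformation gives

$$u=(a(0)/a)^{1/4}v(t),\qquad G(z,\zeta)=(a(z)a(\zeta))^{-1/4}S(t(z),t(\zeta)).$$

Here $v$ and $S(\cdot,t')$ solve $-v''+Qv=\lambda v$, $v(0)=1$, and $S(\cdot,t')$ has Cauchy data $(0,1)$ at $t'$. Since $H^s\subset C^2$, the real quantities $Q\in C[0,T]$ and $v'(0)$ are uniformly bounded. By the theory of transformation operators [17, Chapter 1],

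$$v(t)=\cos\kappa t+\int_0^t\mathcal K(t,r)\cos\kappa r\,dr,\qquad \kappa S(t,t')=\sin\kappa(t-t')+\int_0^{t-t'}\mathcal K_{t'}(t,r)\sin\kappa r\,dr .$$

The kernels are real and independent of $\lambda$. Their sup norms and Lipschitz constants in $(t,r)$ are bounded in terms of $T$, $\|Q\|_\infty$ and $|v'(0)|$. Multiplying out, we get

$$2v(t)^2=1+\cos2\kappa t+\int_0^tJ(t,r)\cos2\kappa r\,dr\tag{15}$$

with the Lipschitz kernel $J(t,r)=4\mathcal K(t,|2r-t|)+2\int_{2r-t}^t\mathcal K(t,|\xi|)\mathcal K(t,|2r-\xi|)\,d\xi$. In the same way, for $\zeta\le z$,

$$\lambda\,u(z)u(\zeta)G(z,\zeta)=\int_{[0,t(z)]}\kappa\sin2\kappa r\;dm_{z,\zeta}(r),\tag{16}$$

where $m_{z,\zeta}$ is a real measure, independent of $\lambda$, of total variation $\lesssim1$. Its support is as stated because $t+t'+(t-t')=2t$.

Next we define the number of modes resolved at accuracy $\varepsilon$. Let $\Sigma$ lie in the disc $\Delta=\{|\lambda|\le\lambda_0\}$, with $\lambda_0\ge1$. Let $\nu_n$ be the least $Y$-norm of a real monic polynomial of degree $n$, so that $\nu_{n+1}\le\lambda_0\nu_n$. There is a minimizer $q_n$ with all zeros in $\Delta$, because projecting the zeros onto $\Delta$ does not increase the modulus on $\Sigma$.

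Let $N=N(\varepsilon)$ be the largest $n\ge1$ with $\nu_n\ge\varepsilon n^{2n}$, and let $N=1$ if there is none. Then

$$\nu_{N+1}\le\varepsilon(N+1)^{2N+2},\qquad\text{and}\qquad\varepsilon\le\nu_NN^{-2N}\ \text{ if }N\ge2 .\tag{17}$$

The local resolution is the decreasing function

$$\ell(t)=\ell_N(t)=N^{-1}\sqrt{T-t}+N^{-2}.$$

We shall twice divide a real entire function $f$ by $q_n$. Write $f=q_nf_n+p$, where $p$ is a real polynomial of degree less than $n$. Cauchy's formula $f_n(\lambda)=\frac1{2\pi i}\oint\frac{f(\xi)\,d\xi}{q_n(\xi)(\xi-\lambda)}$ gives

$$\max_\Delta|f_n|\le2(\varrho/2)^{-n}\max_{|\lambda|=\varrho}|f|\qquad(\varrho\ge2\lambda_0).\tag{18}$$

**Lemma 4.1.** *If $\|h\|_{H^s}\le1$ and $\|Ah\|\le\varepsilon$, then $\|h\|_{L^2}\lesssim N^{-s}$ and $|h|\lesssim\ell^{\,s-1/2}$ pointwise.*

*Proof.* The claim is trivial for bounded $N$, so let $N$ be large. Put $\varphi=h/a$ and $g(t)=\varphi(t)+\int_t^TJ(r,t)\varphi(r)\,dr$. By (14) and (15),

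$$Ah=\tfrac12\sqrt{a(0)}\,Mf,\qquad f(\lambda)=\int_0^T\varphi\,dt+\int_0^Tg(t)\cos2\kappa t\,dt .\tag{19}$$

Inverting and differentiating the Volterra relation gives

$$|h(t)|\lesssim|g(t)|+\int_t^T|g|,\qquad|g'(t)|\lesssim|h'(t)|+|h(t)|+\int_t^T|h| .\tag{20}$$

*Step 1: moments of $g$.* We have $\|f\|_Y\lesssim\varepsilon$ and $|f(\lambda)|\lesssim e^{2T\sqrt{|\lambda|}}$. Divide $f$ by $q_N$ and take $\varrho=2\lambda_0N^2$ in (18). This gives $|f_N|\le C^NN^{-2N}$ on $\Delta$. By (17), $\|p\|_Y\le C^N\nu_NN^{-2N}$.

The polynomials $q_0,\dots,q_{N-1}$ are orthogonal in $Y$, have norms at least $\lambda_0^{-N}\nu_N$, and are bounded by $C^N$ on $\Delta$. Expanding $p$ in them, we find $|f|\le C^NN^{-2N}$ on $\Delta$. For $j\ge1$ the $j$th Taylor coefficient of $f$ is $(-4)^j\int gt^{2j}dt/(2j)!$. Hence $|\int gt^{2j}dt|\le(C/N)^N$ for $2\le2j\le N$.

The coefficients of a polynomial of degree at most $N$ are bounded by $C^N$ times its maximum on $[0,T]$. Every even polynomial $P$ of degree at most $N$ with $P(0)=0$ therefore satisfies

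$$\Big|\int_0^TgP\,dt\Big|\le(C/N)^N\max_{[0,T]}|P| .\tag{21}$$

*Step 2: a localized polynomial.* Write $t=T\cos\theta$ with $0\le\theta\le\pi/2$, and fix $t_0=T\cos\theta_0$. Let $j=s+3$, $n=\lfloor N/2j\rfloor$ and $H(\theta)=(\sin n\theta/(n\sin\theta))^{2j}$. Define

$$P(t)=c_0\,t^2\big(H(\theta-\theta_0)+H(\theta+\theta_0)\big),$$

with $c_0$ chosen so that $\int_0^TP\,dt=1$. The bracket is an even, $\pi$-periodic trigonometric polynomial. So $P\ge0$ is admissible in (21).

Put $\xi=1+N|\theta-\theta_0|$ and $w_0=(\cos\theta_0+N^{-1})^2(\sin\theta_0+N^{-1})$. The bracket is $\lesssim\xi^{-2j}$, and it is $\gtrsim1$ where $\xi\le2$. The weight $\cos^2\theta\sin\theta$ is at most $w_0\xi^3$, and its integral over $\{\xi\le2\}$ is $\gtrsim w_0/N$. Also $|t-t_0|\lesssim\ell(t_0)\xi^2$. These bounds give $P\lesssim N^4$ and

$$\int_0^T\big(1+|t-t_0|/\ell(t_0)\big)^sP(t)\,dt\lesssim1 .\tag{22}$$

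For large $N$, (21) now yields

$$|g(t_0)|\le\int_0^T|g(t)-g(t_0)|P(t)\,dt+N^{-2s}.\tag{23}$$

*Step 3: the $L^2$ bound.* By (22), the integral in (23) is at most $C/N$ times the Hardy–Littlewood maximal function of $g'$ at $t_0$. With (20) and interpolation,

$$\|h\|_{L^2}\lesssim N^{-1}\|h\|_{H^1}+N^{-2s}\lesssim N^{-1}\|h\|_{L^2}^{1-1/s}+N^{-2s}.$$

Thus $\|h\|_{L^2}\lesssim N^{-s}$.

*Step 4: the pointwise bound.* Let $b=s-\frac12$. For $\Lambda\ge1$ put $\varpi(t)=N^{-1}\sqrt{T-t}+\Lambda N^{-2}$ and $[f]_b=\sup|f|/\varpi^b$. Until $\Lambda$ is fixed, all constants are independent of it. We have

$$\varpi(t)\le\varpi(t_0)+N^{-1}\sqrt{|t-t_0|}\le2\varpi(t_0)\big(1+|t-t_0|/\ell(t_0)\big).\tag{24}$$

So (22) and (23) give $[g]_b\lesssim[g']_{b-1}+1$. Since $\varpi$ decreases, (20) turns this into

$$[h]_b\lesssim[h']_{b-1}+\varpi(0)[h]_b+1 .\tag{25}$$

On any interval $I\subset[0,1]$, scaling gives

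$$\sup_I|h'|\lesssim|I|^{-1}\sup_I|h|+|I|^{b-1}\|h^{(s)}\|_{L^2(I)} .$$

Given $t_0$, choose $I$ of length $\Lambda\varpi(t_0)$ containing the corresponding point $z$. This is possible when $N$ is large in terms of $\Lambda$. The first inequality in (24) and $\Lambda N^{-2}\le\varpi$ show that $\varpi\lesssim\varpi(t_0)$ on $I$. Hence

$$[h']_{b-1}\lesssim\Lambda^{-1}[h]_b+\Lambda^{b-1}.$$

Insert this in (25), fix $\Lambda$ large, and then take $N$ large. We obtain $[h]_b\lesssim1$. As $\varpi\le\Lambda\ell$, the proof is complete. $\square$

The dual estimate uses Dzyadyk's inequality [8]. Let $\rho_n(\xi)=n^{-1}\sqrt{1-\xi^2}+n^{-2}$. For every real $b$ and every polynomial $p$ of degree at most $n$,

$$\max_{[-1,1]}\rho_n^{b+1}|p'|\le C_b\max_{[-1,1]}\rho_n^{b}|p| .\tag{26}$$

**Lemma 4.2.** *Let $\|w\|\le1$ and $\|A^*w\|\le\varepsilon$, and put $W(t)=\operatorname{Re}\int\bar wM\cos2\kappa t\,d\mu$. Then $|W'|\lesssim\varepsilon\,\ell^{-s-3/2}$ on $[0,T]$.*

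*Proof.* Let $b=s+\frac12$ and $\langle f\rangle_b=\sup\ell^b|f|$.

*Step 1: $W$ is almost a polynomial.* We have $W=\sum_j(-4)^jm_jt^{2j}/(2j)!$ with $m_j=\operatorname{Re}\int\bar wM\lambda^jd\mu$. For $j>N$ divide $\lambda^j$ by $q_{N+1}$. By (18) with $\varrho=2\lambda_0$, the quotient and the remainder are bounded by $C^j$ on $\Delta$. Hence

$$|m_j|\le C^j\big(\max_{i\le N}|m_i|+\nu_{N+1}\big).$$

Let $n=\max(2N+2,n_0)$, and let $p$ be the Taylor polynomial of $W$ of degree $2n$. Bounding its coefficients gives $\max_{i\le N}|m_i|\le C^nn^n\|p\|_\infty$. By (17), $\nu_{N+1}\le\varepsilon n^n$. Summing the tail of the series, we get

$$\|W-p\|_{C^1[0,T]}\le(C/n)^n(\|p\|_\infty+\varepsilon).$$

Use for the moment $\ell_n$ as the weight, and note that $n^{-2}\le\ell_n\lesssim1$. For a large fixed $n_0$ we obtain $\langle W-p\rangle_b+\langle W'-p'\rangle_{b+1}\le\frac12(\langle p\rangle_b+\varepsilon)$. Apply (26) to the even polynomial $p$ on $[-T,T]$. Since $\ell_n\asymp\ell_N$, it follows that

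$$\langle W'\rangle_{b+1}\lesssim\langle W\rangle_b+\varepsilon .\tag{27}$$

*Step 2: the size of $W$.* Put $\Phi(t)=W(0)+W(t)+\int_0^tJ(t,r)W(r)\,dr$. By (14) and (15),

$$(Ah,w)=\tfrac12\int_0^1h\,(a(0)/a)^{1/2}\,\Phi\,dz .\tag{28}$$

As $\Phi(0)=2W(0)$, Gronwall's lemma gives $|W(t)|\lesssim\sup_{[0,t]}|\Phi|$. Also $|\Phi'(t)|\lesssim|W'(t)|+\sup_{[0,t]}|W|$. Put $E=\langle\Phi\rangle_b$. Since $\ell$ decreases, these bounds and (27) give

$$\langle W\rangle_b\lesssim E,\qquad\langle\Phi'\rangle_{b+1}\lesssim E+\varepsilon .$$

By (27) it remains to show that $E\lesssim\varepsilon$.

Suppose $E\ge\varepsilon$, let the supremum $E$ be attained at $t_0$, and put $\ell_0=\ell(t_0)$. We have $\ell\ge\ell_0/2$ for $|t-t_0|\le\ell_0/4$. So there is an interval of length $\asymp\ell_0$ on which $\Phi$ has constant sign and $|\Phi|\ge\frac12E\ell_0^{-b}$. Choose a bump function $h\ge0$ supported there with $\int h\gtrsim\ell_0$ and $\|h\|_{H^s}\lesssim\ell_0^{1-b}$. Then (28) gives

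$$E\ell_0^{1-b}\lesssim|(h,A^*w)|\lesssim\varepsilon\ell_0^{1-b}.\qquad\square$$

## 5. Some results associated with the graph of $F$

Now let $F$ be any operator satisfying Assumption 2.1. Dividing $F$, $y^\delta$ and $\delta$ by $\sqrt{\alpha_0}$, and $\alpha_k$ by $\alpha_0$, changes neither the iterates nor $k_\delta$ nor $K$. We may thus assume $\alpha_0=1$ and $L_1\le1/10$. Constants now depend only on $R,K,L_2,c$.

Fix a scale $\varepsilon>0$ and put $\alpha=\varepsilon^2$. Let $|\cdot|$ be the norm of $X\times Y$ and $\Pi$ the projection onto $X$. Put $\Gamma(x)=(x,F(x)/\varepsilon)$. With $A=F'(x)$, the tangent space of the graph is $T_x=\{(h,Ah/\varepsilon)\}$ and the normal space is $\{(-A^*w/\varepsilon,w)\}$. These vectors have lengths $\|h\|_\varepsilon$ and $\|w\|_{*,\varepsilon}$.

Let $P_x$ be the orthogonal projection onto $T_x$, and let $E_\varepsilon(x)=\alpha(\alpha I+A^*A)^{-1}$. Then

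$$\Pi P_x(f,0)=E_\varepsilon(x)f,\qquad|P_x(f,0)|^2=(E_\varepsilon(x)f,f),\qquad|(I-P_x)(0,r)|=\varepsilon\|(\alpha I+AA^*)^{-1/2}r\| .\tag{29}$$

Along a $C^1$ curve $x(\theta)$, differentiate the identity $P_x(h,Ah/\varepsilon)=(h,Ah/\varepsilon)$. This gives $\dot P(h,Ah/\varepsilon)=(I-P)(0,F''[\dot x,h]/\varepsilon)$. The operator $\dot P$ is self-adjoint and interchanges the tangent and normal spaces, so (12) yields

$$\|\dot P\|\le K\|\dot x\|_\varepsilon .\tag{30}$$

Put $\rho=\min\{1/(8K),R/8\}$.

**Lemma 5.1.** *Let $x\in B_{R/2}(\bar x)$.*

*(i) For $\tau\in T_x$ with $|\tau|\le\rho$ there is a curve $x(\theta)$, $0\le\theta\le1$, in $B_R(\bar x)$ with $x(0)=x$, such that $V=\frac d{d\theta}\Gamma(x(\theta))$ satisfies*

$$P_xV=\tau,\qquad|V|\le2|\tau|,\qquad|V-\tau|\le4K|\tau|^2 .$$

*(ii) If $x'\in B_{R/2}(\bar x)$ and $d=|\Gamma(x')-\Gamma(x)|\le\rho$, then the curve with $\tau=P_x(\Gamma(x')-\Gamma(x))$ ends at $x'$. In particular*

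$$\|P_{x'}-P_x\|\le2Kd,\qquad|(I-P_x)(\Gamma(x')-\Gamma(x))|\le4Kd^2 .\tag{31}$$

*Proof.* (i) Solve $\dot x=\Pi V$ with $V=(I-P_{x(\theta)}+P_x)^{-1}\tau$, as long as $\|P_{x(\theta)}-P_x\|<\frac12$. The vector $(I-P_{x(\theta)})V=\tau-P_xV$ lies in $T_x\cap T_{x(\theta)}^\perp=\{0\}$. So $V$ is the velocity of $\Gamma(x(\theta))$, $P_xV=\tau$, and $|V|\le2|\tau|$. By (30), $\|P_{x(\theta)}-P_x\|\le2K|\tau|\le\frac14$ for $\theta\le1$, so the solution exists on $[0,1]$. Finally $V-\tau=(P_{x(\theta)}-P_x)V$.

(ii) Replace $1/\varepsilon$ by $\vartheta\in[0,1/\varepsilon]$, which does not increase $d$. The endpoint $\xi_\vartheta$ of the curve is continuous in $\vartheta$, and it equals $x'$ for $\vartheta=0$. The map $\Psi_\vartheta(\xi)=\Pi P_x(\Gamma(\xi)-\Gamma(x))$ takes the same value at $\xi_\vartheta$ and at $x'$.

Suppose $\xi_{\vartheta_0}=x'$. Then $\|P_{x'}-P_x\|\le\frac14$ at $\vartheta_0$, so $\Psi'_{\vartheta_0}(x')$ is invertible. For $\vartheta$ near $\vartheta_0$ the map $\Psi_\vartheta$ is therefore injective on a fixed neighbourhood of $x'$, and $\xi_\vartheta=x'$. The set $\{\vartheta:\xi_\vartheta=x'\}$ is thus nonempty, open and closed. Now (31) follows from (i) and (30). $\square$

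The next lemma sharpens (31) in the $X$ component by using (12) at a second scale. It plays the role of [12, Lemma 4.2].

**Lemma 5.2.** *In the situation of Lemma 5.1(ii), let $\|f\|\le1$ and $\gamma=|P_x(f,0)|$. Then*

$$\|E_\varepsilon(x')f-E_\varepsilon(x)f\|\lesssim\|f\|\,\|x'-x\|+\gamma^2+d^2 .$$

*Proof.* Let $f\ne0$. Along the curve put $h=\dot x$, $A=F'(x(\theta))$, $b=E_\varepsilon(x(\theta))f$ and $g=\|b\|_\varepsilon=|P_{x(\theta)}(f,0)|$. By Lemma 5.1,

$$\|h\|_\varepsilon\le2d,\qquad\|h\|\le\|x'-x\|+8Kd^2,\qquad g\le\gamma+2Kd .$$

For a unit vector $v$ let $\psi=(\alpha I+A^*A)^{-1}v$. Then $\|\psi\|_\varepsilon\le1/\alpha$, $\|A\psi\|_{*,\varepsilon}\le1/\varepsilon$, and

$$(\dot b,v)=-(F''[h,b],A\psi)-(F''[h,\psi],Ab).$$

By (12) the first term is at most $Kg\|h\|_\varepsilon$ in modulus.

For the second term use (12) at the scale $\Lambda\varepsilon$, where $\Lambda=\|f\|/g\ge1$. Since $\|Ab\|\le\varepsilon g$ and $\|A^*Ab\|\le\alpha\|f\|$, we have $\|Ab\|_{*,\Lambda\varepsilon}\le2\varepsilon g$. Also $\|h\|_{\Lambda\varepsilon}\le\|h\|+\|h\|_\varepsilon/\Lambda$ and $\|\psi\|_{\Lambda\varepsilon}\le1/\alpha$. So this term is at most $2K(\|f\|\|h\|+g\|h\|_\varepsilon)$. Integration over $\theta$ proves the lemma. $\square$

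We turn to the iteration. Put $Z=(x_0,y^\delta/\varepsilon)$ and $\sigma(x,\varepsilon)=P_x(Z-\Gamma(x))$. With $r=F(x)-y^\delta$ and $\mathcal G_\alpha=A^*r+\alpha(x-x_0)$, we have

$$\Pi\sigma=-(\alpha I+A^*A)^{-1}\mathcal G_\alpha,\qquad|\sigma|=\varepsilon^{-1}\|(\alpha I+A^*A)^{-1/2}\mathcal G_\alpha\| .\tag{32}$$

Thus $\Pi\sigma$ is the step in (3).

Let $\varepsilon_k=\sqrt{\alpha_k}$, $e_k=x_k^\delta-x^\dagger$, $r_k=F(x_k^\delta)-y^\delta$ and $\eta=\|e_0\|$. At the scale $\varepsilon_k$ put

$$\sigma_k=\sigma(x_k^\delta,\varepsilon_k),\quad d_k=|\Gamma(x_k^\delta)-\Gamma(x^\dagger)|,\quad b_k=E_{\varepsilon_k}(x^\dagger)e_0,\quad\gamma_k=|P_{x^\dagger}(e_0,0)| .$$

The numbers $\beta_k=\|b_k\|\le\eta$ are nonincreasing, and

$$\gamma_k^2\le\eta\beta_k,\qquad\alpha_k\gamma_k^2=\alpha_k\beta_k^2+\|F'(x^\dagger)b_k\|^2\le1.01\,\beta_k^2 .\tag{33}$$

**Lemma 5.3.** *Let $x^\dagger\in B_{R/4}(\bar x)$ and $\delta\ge0$. If $\omega=\eta+\delta/\varepsilon_n$ is below a constant independent of $n$, then the iterates exist for $k\le n$ and satisfy*

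$$|\sigma_k|\le\tfrac1{10}\|r_k\|,\qquad d_k\le2(\gamma_k+\delta/\varepsilon_k),\qquad\|r_k\|\le3\omega\varepsilon_k,\tag{34}$$

$$\|e_k-b_k\|\le\tfrac12\beta_k+\delta/\varepsilon_k,\qquad\mathcal D_k\le2\varepsilon_k\beta_k+\tfrac94\delta .\tag{35}$$

*Proof.* The induction hypothesis is that $|\sigma_k|\le\|r_k\|/10$ and $d_k\le4\omega$. It holds for $k=0$ by (32), since $L_1\le1/10$.

*The hypothesis implies (34) and (35).* Drop the index, and write $x=x_k^\delta$, $P=P_{x^\dagger}$, $U=\Gamma(x)-\Gamma(x^\dagger)$ and $Z^\dagger=Z-\Gamma(x^\dagger)=(e_0,(y^\delta-y)/\varepsilon)$. Then

$$U=PZ^\dagger+(P_x-P)Z^\dagger-\sigma+(I-P_x)U .\tag{36}$$

Since $\|r\|\le\varepsilon d+\delta$ and $\varepsilon\le1$, (31) gives $d\le\gamma+1.1\,\delta/\varepsilon+(0.1+C\omega)d$. This proves (34). With (33) it follows that

$$d^2+\gamma^2\lesssim\omega(\beta+\delta/\varepsilon),\qquad|\sigma|\le\tfrac1{10}(2\varepsilon\gamma+3\delta)\le\tfrac14\beta+\tfrac3{10}\delta/\varepsilon .$$

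Take the $X$ component of (36), and apply Lemma 5.2 to $\Pi(P_x-P)(e_0,0)$. The noise contributes at most $\delta/(2\varepsilon)$ to $\Pi PZ^\dagger$, so

$$\|e-b\|\le\tfrac12\delta/\varepsilon+|\sigma|+C\omega(\|e\|+\beta+\delta/\varepsilon).$$

For small $\omega$ this is the first bound in (35). Since $(0,r/\varepsilon)=U-(e,(y^\delta-y)/\varepsilon)$, (29) and (31) give $\mathcal D/\varepsilon\le4Kd^2+\|e\|+\delta/\varepsilon$. This yields the second bound.

*The induction step.* The step $h=\Pi\sigma_k$ satisfies $\|h\|\le|\sigma_k|\le0.3\,\omega\varepsilon_k$. At the scale $\varepsilon_k$, the velocity of $\Gamma$ along the segment from $x_k^\delta$ to $x_{k+1}^\delta$ differs from $\sigma_k$ by at most $L_2\|h\|^2/\varepsilon_k\le C\omega|\sigma_k|$. The image of the segment therefore has length at most $2|\sigma_k|$. Hence

$$d_{k+1}\le\tfrac{26}{25}(d_k+2|\sigma_k|)\le4\omega,\qquad\|r_{k+1}-r_k\|\le\tfrac15\|r_k\| .$$

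Up to an error $C\omega|\sigma_k|$, the vector $Z-\Gamma(x_{k+1}^\delta)$ equals $(I-P_{x_k^\delta})(Z-\Gamma(x_k^\delta))$, which has length at most $3\omega$. So (30) gives

$$|\sigma(x_{k+1}^\delta,\varepsilon_k)|\lesssim\omega|\sigma_k|\lesssim\omega\|r_{k+1}\| .$$

It remains to change the scale. Use $\mathcal G_{\alpha'}=\frac{\alpha'}\alpha\mathcal G_\alpha+(1-\frac{\alpha'}\alpha)A^*r$ in (32). By (8),

$$|\sigma_{k+1}|\le|\sigma(x_{k+1}^\delta,\varepsilon_k)|+2(\varepsilon_{k+1}^{-1}-\varepsilon_k^{-1})\|r_{k+1}\|\le\big(C\omega+\tfrac2{25}\big)\|r_{k+1}\|\le\tfrac1{10}\|r_{k+1}\| .\qquad\square$$

## 6. Proofs of main results

*Proof of Theorem 2.2.* Let $\|h_1\|_\varepsilon$, $\|h_2\|_\varepsilon$ and $\|w\|_{*,\varepsilon}$ be at most $1$. The first term of $F''$ in (14) has norm $\lesssim\|F'(a)h_1\|\le\varepsilon$. By (13) and (16), the inner product of the second term with $w$ is bounded by a constant times

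$$\|h_2\|_{L^1}\int_0^1|h_1(z)|\sup_{[0,t(z)]}|W'|\,dz .$$

Since $\ell$ decreases, Lemmas 4.1 and 4.2 bound this by a constant times

$$\varepsilon N^{-s}\int_0^T\ell^{-2}\,dt\lesssim\varepsilon N^{2-s}\log(2N)\lesssim\varepsilon .\qquad\square$$

*Proof of Theorem 2.3.* We keep the normalization of Section 5. With $\delta=0$, (35) gives (10). So it suffices to show that $m=k_\delta$ is finite and

$$\|e_m\|\lesssim\beta_j+\delta/\varepsilon_j\qquad\text{for all }j .\tag{37}$$

If $\delta\ge\eta$, then $\mathcal D_0\le\|r_0\|\le1.1\,\delta$. Hence $m=0$, and (37) holds. Let $\delta<\eta$. If Lemma 5.3 applies at index $k$ and the rule does not stop there, then (35) and $\sqrt c\ge5/2$ give $\delta/\varepsilon_k\le8\beta_k$. Thus

$$\delta/\varepsilon_{k+1}\le9\beta_k\le9\eta .\tag{38}$$

By induction the lemma applies, with $\omega\le10\eta$, until the rule stops. Since $\varepsilon_k\to0$, (38) shows that it does stop. Moreover $\|e_m\|\le11\eta$.

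For $j<m$, (35) and (38) give $\|e_m\|\le11\beta_j$. Inequality (37) is also clear if $\delta/\varepsilon_j\ge\eta$. We are left with the case $j\ge m$ and $\delta/\varepsilon_j<\eta$. Write $x,r,\sigma,A,\varepsilon,\alpha$ for the quantities at index $m$, and put

$$\upsilon=\delta/\varepsilon,\qquad\upsilon'=\delta/\varepsilon_j,\qquad\text{so that }\upsilon\le\upsilon'<\eta .$$

*Step 1: consequences of stopping.* Let $v=(\alpha I+A^*A)^{-1}A^*r$. From $\mathcal D_m\le\sqrt c\,\delta$ we get

$$\|v\|\lesssim\upsilon,\qquad\|r-Av\|\lesssim\delta,\qquad\|r\|\lesssim\upsilon .\tag{39}$$

By (32), $E_\varepsilon(x)(x-x_0)=-\Pi\sigma-v$. So (34) and (29) give

$$\|E_\varepsilon(x)(x-x_0)\|\lesssim\upsilon,\qquad|P_x(x-x_0,0)|^2\lesssim\upsilon\eta .\tag{40}$$

By (32) and (34), $\|r\|\lesssim\varepsilon\eta$ and $\|A^*r\|\lesssim\varepsilon|\sigma|+\alpha\|x-x_0\|\lesssim\alpha\eta$. Therefore

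$$\|r\|^2\le\varepsilon^{-1}\mathcal D_m\|(\alpha I+AA^*)^{1/2}r\|\lesssim\alpha\upsilon\eta .\tag{41}$$

*Step 2: a nearby point that fits the data.* The residual $r$ may be much larger than $\delta$, which prevents a direct comparison of $x$ and $x^\dagger$ at the scale $\varepsilon_j$. Apply Lemma 5.1(i) at the scale $\hat\varepsilon=\max\{\varepsilon,\|Av\|/\upsilon\}$ to $\tau=-(v,Av/\hat\varepsilon)$, for which $|\tau|\lesssim\upsilon$. Since $\|Av\|\le\|r\|\lesssim\varepsilon\eta$, the endpoint $x'$ satisfies

$$\|x'-x\|\lesssim\upsilon,\qquad\|F(x')-F(x)+Av\|\lesssim\hat\varepsilon\upsilon^2\lesssim\delta .$$

By (39), $\|F(x')-y\|\lesssim\delta$.

At the scale $\varepsilon$, (41) gives $|\Gamma(x')-\Gamma(x)|^2\lesssim\upsilon\eta$. Lemma 5.2 with $f=x-x_0$, together with (40) and $\|x'-x\|\lesssim\upsilon$, yields $\|E_\varepsilon(x')(x'-x_0)\|\lesssim\upsilon$. Since $\varepsilon_j\le\varepsilon$, the spectral theorem gives

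$$\|E_{\varepsilon_j}(x')(x'-x_0)\|\lesssim\upsilon .\tag{42}$$

*Step 3: comparison at the scale $\varepsilon_j$.* Put $e'=x'-x^\dagger$ and $d'=|\Gamma(x')-\Gamma(x^\dagger)|$. Then $d'\lesssim\|e'\|+\upsilon'\lesssim\eta$. By (29) and (31),

$$\|e'-E_{\varepsilon_j}(x')e'\|\le|(I-P_{x'})(e',0)|\lesssim d'^2+\upsilon' .$$

Write $e'=(x'-x_0)+e_0$. Use (42) for the first summand, and Lemma 5.2 with base point $x^\dagger$ for the second. This gives

$$\|E_{\varepsilon_j}(x')e'\|\lesssim\upsilon+\beta_j+\eta\|e'\|+\gamma_j^2+d'^2 .$$

Now $\gamma_j^2\le\eta\beta_j$ and $d'^2\lesssim\eta(\|e'\|+\upsilon')$. For small $\eta$ the terms in $\|e'\|$ can be absorbed, so $\|e'\|\lesssim\beta_j+\upsilon'$. Together with $\|x'-x\|\lesssim\upsilon'$ this proves (37). $\square$

Theorem 2.1 follows from Theorems 2.2 and 2.3.

*Proof of Corollary 2.1.* If $a_0-a^\dagger\perp\mathcal N(F'(a^\dagger))$, then $\beta_k\to0$, and (9) and (10) give convergence. Suppose that $\mu$ has infinite support and $F'(a^\dagger)h=0$. Then the entire function $f$ in (19) vanishes identically. Letting $\kappa\to+\infty$ shows that $\int\varphi\,dt=0$. Hence $g=0$, and $h=0$ by (20). The null space is therefore trivial. $\square$

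*Proof of Corollary 2.2.* We use the notation of the proof of Theorem 2.3. If $\delta\ge\eta$, the error is $O(\delta)$. Otherwise the stopping rule gives $\|r_m\|\lesssim\delta/\varepsilon_m$, and (34) gives $\|r_m\|\lesssim\varepsilon_m\eta$. Hence $\|F(a_m^\delta)-y\|\lesssim\sqrt{\delta\eta}$.

At the scale $\varepsilon=\sqrt\delta$ we therefore have $|\Gamma(a_m^\delta)-\Gamma(a^\dagger)|\lesssim\sqrt\eta$. For small $\eta_0$, Lemma 5.1(ii) joins $a^\dagger$ to $a_m^\delta$ by a curve whose velocity satisfies $\|\dot a\|_\varepsilon\le1$. Apply Lemma 4.1 at each point of this curve and integrate. After undoing the normalization we get

$$\|a_m^\delta-a^\dagger\|_{L^2}\lesssim N(C\sqrt\delta)^{-s}.$$

By the extremal property of Legendre polynomials, $\nu_n\ge c_\mu^{\,n}$ for some $c_\mu>0$. So $N(\varepsilon)\gtrsim\log\varepsilon^{-1}/\log\log\varepsilon^{-1}$ for small $\varepsilon$, and (11) follows.

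For the lower bound we use Borsuk's theorem, as is done for nonlinear widths in [7]. Consider the sphere $\|h\|_{H^s}=\eta_0/2$ in the span of $\cos\pi jz$, $0\le j\le2n$. On it $\|h\|_{L^2}\gtrsim\eta_0n^{-s}$. Let $u_\pm$ solve (7) with $a=\bar a\pm h$. Map $h$ to the first $n$ Taylor coefficients at $\lambda=0$ of each of the two functions

$$u_+(1)-u_-(1),\qquad u_+'(1)-u_-'(1).$$

This is an odd continuous map from a $2n$-sphere to $\mathbb R^{2n}$, so it vanishes at some $h$.

Both functions are entire and bounded by $Ce^{C\sqrt{|\lambda|}}$. By Schwarz's lemma on $|\lambda|\le\lambda_0n^2$, they are at most $(C/n^2)^n$ on $\Sigma$. Hence

$$\|F(\bar a+h)-F(\bar a-h)\|\le(C/n^2)^n\le\delta$$

for a suitable $n\asymp\log\delta^{-1}/\log\log\delta^{-1}$. The data $F(\bar a+h)$ are then admissible for both coefficients, and any method has error at least $\|h\|_{L^2}$ for one of them. $\square$
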